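# The Exact Minimax Misclassification Rate of Sparse Linear Discriminant Analysis Without Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guarantees for linear discriminant analysis (LDA) with a sparse precision matrix, including those for the debiased classifier $\mathcal{DBSDA}$, assume bounded eigenvalues. We determine the minimax misclassification rate when the eigenvalues and the direction of the mean difference are arbitrary, provided that the unknown graph has edges strong enough to be identified. Let $p$ be the dimension, $m$ the sample size, and $d$ the degree of the graph. If $p\gtrsim m$ and $pd\log^{14}p=o(m^2)$, the rate is $\Phi(-\sqrt\Psi/2)+o(1)$, where $\Psi$ is an explicit function of $p/m$ and the Mahalanobis separation $\Delta$. It equals the known-covariance rate for $\Delta^2\le4\sqrt{p/m}$ and is larger above that point. An iteratively debiased linear classifier attains it. The growth condition is optimal up to the logarithmic factor: if $4\le d\le m$ and $pd\ge27m^2$, the minimax rate is exactly $1/2$ at every separation.**

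***Index Terms*— Debiasing, Gaussian graphical model, linear discriminant analysis, minimax risk.**

## I. Introduction

Fisher's linear discriminant needs an estimate of the precision matrix $\Theta$. In high dimension, low sample size (HDLSS) problems, the sample covariance cannot be inverted and its pseudoinverse performs poorly [2]. A common remedy is to assume that $\Theta$ is sparse.

Xiong *et al.* [1] follow this route without assuming sparse means. Their classifier $\mathcal{DBSDA}$ replaces a Graphical Lasso estimate $\widehat\Theta$ by $2\widehat\Theta-\widehat\Theta\bar\Sigma\widehat\Theta$. For eigenvalues in a fixed interval $[1/\mathcal K,\mathcal K]$, their Theorem 5 states the error bound

$$\Phi\Big(\mathcal O\Big(\sqrt{p/m}-\frac{\sqrt m}{\sqrt m+\sqrt{p\log p}}\Big)\Big).$$

The inner expression is positive for $p\ge m$, so it does not show that the classifier beats guessing in the HDLSS range.

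More precise results exist elsewhere. With known covariance, the plug-in rule has asymptotic error $\Phi(-\sqrt{\Psi_0}/2)$, where $\Psi_0=\Delta^4/(\Delta^2+4p/m)$ [6], [7], and the corresponding exponent is minimax [8], [9]. This benchmark carries over to unknown $\Theta$ whenever $\Theta$ can be estimated in relative spectral norm, for example under bounded eigenvalues and $d^2\log p=o(m)$ [12]. Bounded eigenvalues, however, exclude models as simple as a random walk [11]. The graph can be learned without them [10]. To our knowledge, the best achievable classification error has not been determined.

*Our Contributions:*

1) We find the minimax misclassification rate, including its constant, with no eigenvalue assumption. It is the same for all degrees $d\ge2$ in the permitted range, and it has a transition at $\Delta^2=4\sqrt{p/m}$.

2) We construct a classifier, iteratively debiased discriminant analysis (IDDA), that attains this rate without knowing $\Delta$. It permits $p$ to be nearly $m^2$ for bounded degree, and $d$ to be nearly $m$ when $p\asymp m$.

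3) We show that, once $pd$ exceeds a constant multiple of $m^2$, no classifier beats guessing in the worst case.

4) We show that for $\sqrt{p/m}\ll\Delta^2\ll p/m$, the error of IDDA tends to $0$, while that of $\mathcal{DBSDA}$ tends to $1/2$ even if it is given $\widehat\Theta=\Theta$.

Section II sets out the model. Section III states the main theorem and proves an error formula and the lower bounds. Section IV constructs and analyzes IDDA, and Section V compares it with $\mathcal{DBSDA}$. Sections VI and VII discuss related work and conclude.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes absolute constants. Limits are taken as $m\to\infty$ along arbitrary parameter sequences, so they are uniform over the stated classes.

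### A. LDA for Binary Classification

We observe $m/2$ independent samples from each of $\mathcal N(\mu_+,\Sigma)$ and $\mathcal N(\mu_-,\Sigma)$ on $\mathbb R^p$. Put

$$\Theta=\Sigma^{-1},\qquad\delta=\mu_+-\mu_-,\qquad\mu=(\mu_++\mu_-)/2,\qquad\gamma=p/m.$$

The test label $\ell$ is uniform on $\{\pm1\}$. The error of a classifier $f$, conditional on the training data, is $R(f)$.

The sample versions of $\delta$ and $\mu$ satisfy $\bar\delta\sim\mathcal N(\delta,4\Sigma/m)$ and $\bar\mu\sim\mathcal N(\mu,\Sigma/m)$. Orthonormal contrasts within each class give $m-2$ *residuals* with law $\mathcal N(0,\Sigma)$. All these vectors are independent. The sample covariance of a set of residuals is the average of their outer products.

### B. Model and Assumptions

For $\Delta>0$, let $\mathcal P(d,\rho,\Delta)$ consist of all $(\mu_+,\mu_-,\Theta)$ with $\Theta\succ0$ such that:

- each row of $\Theta$ has at most $d$ nonzero off-diagonal entries;
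- each such entry satisfies $|\Theta_{ij}|\ge\rho\sqrt{\Theta_{ii}\Theta_{jj}}$;
- $\delta^T\Theta\delta\ge\Delta^2$.

The minimax rate is $\mathcal R=\inf_f\sup_{\mathcal P(d,\rho,\Delta)}\mathbb E R(f)$, where the infimum is over all classifiers.

*Assumption 1:* $\liminf p/m>0$.

*Assumption 2:* $d\ge2$ and $pd\log^{14}p=o(m^2)$.

*Assumption 3:* $0<\rho\le1/4$ and $d\log p=o(\rho^2m)$.

The classifier uses edge strength only to identify the graph. For fixed $\rho\le1/4$, Assumption 3 follows from the other two.

### C. Results Used in the Proofs

**(F1)** [10, Theorem 1] For degree at most $d$ and edge strength at least $\rho$, the algorithm DICE recovers the graph with probability at least $1-\alpha$ from more than $2d+192\rho^{-2}d\log p+64\rho^{-2}\log(4d/\alpha)$ residuals.

**(F2)** [12, Theorem 1] If the eigenvalues lie in a fixed interval $[1/\mathcal K,\mathcal K]$ and $(d+1)^2\log p=o(n)$, the scaled Lasso estimator from $n$ residuals satisfies $\|\widehat\Theta-\Theta\|=o_P(1)$.

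**(F3)** [13] A centered $r_1\times r_2$ matrix $J$ with jointly Gaussian entries and $\|\mathbb EJJ^T\|,\|\mathbb EJ^TJ\|\le v$ satisfies $\Pr(\|J\|\ge s)\le(r_1+r_2)e^{-s^2/(2v)}$.

**(F4)** Let $X_1,\dots,X_n$ be i.i.d. centered symmetric matrices of order at most $p^2$, with $n\le p^2$. Suppose that $\|\mathbb EX_1^2\|\le v$ and $\Pr(\|X_1\|>bs)\le e^{-s}$ for $s\ge\log p$. Then, with probability $1-O(p^{-2})$,

$$\Big\|\frac1n\sum_iX_i\Big\|\le C\Big(\sqrt{\frac{v\log p}{n}}+\frac{b\log^2p}{n}\Big).$$

This is the matrix Bernstein inequality [13] after truncation at $8b\log p$. The truncation changes the sample with probability at most $p^{-6}$ and the mean by at most $Cb/n$.

**(F5)** [14, Chapter 5] A polynomial $g$ of degree two in Gaussian variables satisfies $\|g\|_{L^r}\le(r-1)\|g\|_{L^2}$ for $r\ge2$.

We also use the standard fact that the sample covariance of $n$ standard Gaussian vectors in dimension $o(n)$ is $I+o_P(1)$ in spectral norm.

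## III. Main Theory: Matching Bounds on the Misclassification Rate

Define

$$\Psi=\Psi(\Delta^2,\gamma)=\begin{cases}\dfrac{\Delta^4}{\Delta^2+4\gamma},&\Delta^2\le4\sqrt\gamma,\\[3mm]\dfrac{(1+2\sqrt\gamma)\Delta^2-4\gamma}{(1+\sqrt\gamma)^2},&\Delta^2>4\sqrt\gamma.\end{cases}\tag{1}$$

***Theorem 1 (Main Result):***

(i) Under Assumptions 1–3,

$$\mathcal R=\Phi\big(-\sqrt\Psi/2\big)+o(1).$$

The IDDA classifier $\widehat f$ attains this rate. Uniformly over $\mathcal P(d,\rho,\Delta)$,

$$R(\widehat f)\le\Phi\big(-(1-o_P(1))\sqrt\Psi/2+o_P(1)\big).\tag{2}$$

(ii) If $4\le d\le m$, $\rho\le1/4$, and $pd\ge27m^2$, then $\mathcal R=1/2$ for every $\Delta>0$.

The proof is completed in Section IV-C. Throughout, put $w=1/(1+\sqrt\gamma)$. Maximizing a quadratic shows that

$$\Psi=\max_{0\le u\le w}\{2u\Delta^2-u^2(\Delta^2+4\gamma)\}.\tag{3}$$

In particular, $\Psi$ is nondecreasing in $\Delta$. Also $\Psi\le\Psi_0$, with equality exactly when $\Delta^2\le4\sqrt\gamma$.

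### A. Misclassification Rate With a Partially Accurate Precision Matrix

We will only need to estimate $\Theta$ on a subspace of small codimension. A *pilot of size $k$ and accuracy $\alpha$* is a symmetric matrix $P$ together with a $p\times k$ matrix $H$ of rank $k$ such that

$$|v^T(P-\Theta)v|\le\alpha\,v^T\Theta v\quad\text{whenever }H^Tv=0.$$

Let $\bar\Sigma$ be the sample covariance of $n$ residuals that were not used for the pilot. Define

$$E=H(H^T\bar\Sigma H)^{-1}H^T,\qquad\Pi=I-\bar\Sigma E,\qquad\widehat c=\frac{\operatorname{tr}(P\Pi\bar\Sigma\Pi^T)}{n-k},$$

$$\widehat\beta=(1-w\widehat c)E\bar\delta+w\,\Pi^TP\Pi\bar\delta,\qquad\widehat f(x)=\operatorname{sign}\big(\widehat\beta^T(x-\bar\mu)\big).\tag{4}$$

For $k=0$, take $E=0$. The rule applies Fisher's discriminant to $H^Tx$. It then adds, with weight $w$, a discriminant for what remains of $x$ after regression on $H^Tx$. The term containing $\widehat c$ removes the bias caused by estimating that regression.

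***Theorem 2:*** Let Assumption 1 hold and let $n/m\to1$. Suppose that, with probability tending to one, the pilot has size $o(m)$ and accuracy $o(1)$. Put

$$t=\delta^TH(H^T\Sigma H)^{-1}H^T\delta,\qquad a=\delta^T\Theta\delta-t,$$

$$S=t+wa,\qquad D^2=t+w^2\{a+\gamma(4+t)\}.$$

Then

$$R(\widehat f)\le\Phi\Big(-(1-o_P(1))\frac S{2D}+o_P(1)\Big),\qquad\frac{S^2}{D^2}\ge\Psi(\delta^T\Theta\delta,\gamma).$$

*Proof:* Condition on the pilot. The rule is equivariant under invertible linear maps and depends on $H$ only through its column space. We may therefore take $\Sigma=I$ and let $H$ select the first $k$ coordinates. Subscripts $1$ and $2$ denote the resulting blocks, so $t=|\delta_1|^2$ and $a=|\delta_2|^2$.

Put $M=P_{22}$, $W=\bar\Sigma_{11}$, $B=\bar\Sigma_{21}W^{-1}$, and $z=\bar\delta_2-B\bar\delta_1$. Then

$$\widehat\beta_1=W^{-1}\bar\delta_1-wB^TM\bar\delta_2+w(B^TMB-\widehat cW^{-1})\bar\delta_1,\qquad\widehat\beta_2=wMz.\tag{5}$$

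We have $\|M-I\|=o(1)$, $\|W-I\|=o_P(1)$, and $|\bar\delta_1-\delta_1|=o_P(1)$. Moreover, $D\ge2w\sqrt\gamma$ is bounded away from zero. Hence $|\bar\delta_1|$ and $w|\bar\delta_2|$ are $O_P(D)$.

*First block.* By Gaussian regression, $B=n^{-1/2}\Gamma W^{-1/2}$, where $\Gamma$ is a standard Gaussian $(p-k)\times k$ matrix independent of $W$ and $\bar\delta$. The second term of $\widehat\beta_1$ therefore has norm $O_P(D\sqrt{k/n})$.

The nonzero block of $n\Pi\bar\Sigma\Pi^T$ is standard Wishart with $n-k$ degrees of freedom. Thus $\widehat c=\operatorname{tr}(M)/n+O_P(\sqrt\gamma/n)$. For fixed $v$,

$$\mathbb E\big|(\Gamma^TM\Gamma-\operatorname{tr}(M)I)v\big|^2=(k+1)\|M\|_F^2|v|^2.$$

The third term of $\widehat\beta_1$ consequently has norm $O_P(wD\sqrt{(k+1)p}/n)$. This is $o_P(D)$, because $w\sqrt\gamma\le1$. We conclude that

$$|\widehat\beta_1-\delta_1|=o_P(D).$$

*Second block.* Given $W$ and $\bar\delta_1$, the vector $z$ has law $\mathcal N(\delta_2,\tau^2I)$, where

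$$\tau^2=\frac4m+\frac{\bar\delta_1^TW^{-1}\bar\delta_1}{n}=(1+o_P(1))\frac{4+t}{m}.$$

The conditional variance of $|z|^2$ is at most $2/(p-k)$ times its squared conditional mean. Hence

$$|z|^2=(1+o_P(1))\{a+\gamma(4+t)\},\qquad\delta_2^TMz=(1+o(1))a+O_P(\tau\sqrt a).$$

*Combining the blocks.* Since $D^2\le2t+wa+4$, we have $tD^2\le2S^2+4D^2$. Also $w\sqrt a\le D$. The preceding estimates therefore give

$$|\widehat\beta|=(1+o_P(1))D,\qquad\delta^T\widehat\beta=S+o_P(S+D).$$

The two class errors are

$$\Phi\Big(-\frac{\delta^T\widehat\beta}{2|\widehat\beta|}\pm\frac{\widehat\beta^T(\bar\mu-\mu)}{|\widehat\beta|}\Big).$$

The last fraction is $O_P(m^{-1/2})$, because $\bar\mu$ is independent of $\widehat\beta$. This proves the first claim.

For the second claim, write $\Delta^2=t+a$. The identity $\gamma w^2=(1-w)^2$ gives

$$S=w\Delta^2+(1-w)t,\qquad D^2=w^2(\Delta^2+4\gamma)+2(1-w)t.$$

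For every $c\in[0,1]$,

$$S^2/D^2\ge2cS-c^2D^2\ge2cw\Delta^2-c^2w^2(\Delta^2+4\gamma).$$

Maximize over $c$ and use (3). □

### B. A Matching Lower Bound for Chain Graphs

***Theorem 3:*** Under Assumption 1, for $d\ge2$ and $\rho\le1/4$,

$$\mathcal R\ge\Phi(-\sqrt\Psi/2)-o(1).$$

This holds even if $\Theta$ is known to be tridiagonal.

*Proof:* The claim is trivial along subsequences on which $\Psi\to\infty$, so we may assume that $\Psi$ is bounded. Put $t=w(\Delta^2-4\sqrt\gamma)_+$ and $a=\Delta^2-t$. Substitution in (1) gives

$$\Psi=t+\frac{a^2}{a+\gamma(4+t)},\qquad a\le\sqrt\gamma(4+t).\tag{6}$$

In particular, $t$ is bounded.

*An auxiliary model.* Put $\kappa=\sqrt t/(4+t)$. An observation with label $\ell$ is a pair $(h,y)\in\mathbb R\times\mathbb R^{p-1}$ with

$$h=\ell\sqrt t/2+g_0,\qquad y=c\,u+g,\qquad c=\ell/2-\kappa h,\tag{7}$$

where $(g_0,g)$ is standard Gaussian. Direct calculation gives $\mathbb Ec^2=1/(4+t)$ for either label.

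Give $u$ the prior $\mathcal N(0,s^2I)$ with $s^2=(1+p^{-1/4})a/(p-1)$. By Chebyshev's inequality, $|u|^2\ge a$ with probability tending to one.

The training values $c_i$ are observed, and $\mathcal I=\sum_ic_i^2=(1+o_P(1))m/(4+t)$. The posterior of $u$ is $\mathcal N(\widehat u,vI)$ with $v\le s^2$. Given the $c_i$, the vector $\widehat u$ has law $\mathcal N(0,s^4(s^2+\mathcal I^{-1})^{-1}I)$. By (6),

$$t+|\widehat u|^2=\Psi+o_P(1).$$

For the test point, the predictive law of $y$ given $(h,\ell)$ is $\mathcal N(c\widehat u,(1+vc^2)I)$. By Pinsker's inequality, its total variation distance from $\mathcal N(c\widehat u,I)$ is at most $\sqrt p\,s^2c^2$. By (6), this bound has expectation $O(m^{-1/2})$.

After this replacement, the pair $(h,y+\kappa h\widehat u)$ has law $\mathcal N(\ell(\sqrt t,\widehat u)/2,I)$. The Bayes error in (7) is therefore $\Phi(-\sqrt\Psi/2)+o(1)$.

*Embedding in a chain.* For $\sigma>0$, define

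$$x_1=\ell\sqrt t/2+g_0,\qquad x_{j+1}=x_j+\sigma\{u_j(\ell/2-\kappa x_j)+g_j\}.$$

The two classes are Gaussian with squared separation $t+|u|^2$. Their common precision matrix has quadratic form

$$x_1^2+\sigma^{-2}\sum_{j<p}\{x_{j+1}-(1-\sigma\kappa u_j)x_j\}^2.$$

It is tridiagonal, and its edge strengths tend to $1/2$ or $1/\sqrt2$ as $\sigma\to0$.

Apply the known invertible map $h=x_1$, $y_j=(x_{j+1}-x_j)/\sigma$. As $\sigma\to0$, the joint density of $u$, the training data, and the labeled test point converges pointwise to that in (7). By Scheffé's lemma, it converges in total variation.

For each $m$, choose $\sigma$ small enough that this distance is $o(1)$ and the prior gives mass $1-o(1)$ to $\mathcal P(d,\rho,\Delta)$. The minimax error is then at least the Bayes error in (7) minus $o(1)$. □

### C. Impossibility When $pd$ Is of Order $m^2$

***Theorem 4:*** Under the conditions of Theorem 1(ii), $\mathcal R=1/2$. This holds even if the graph is known.

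*Proof:* Put $s=\lfloor d/4\rfloor$, $b=\lceil(m+2)/s\rceil$, and $r=bs\ge m+2$.

*A dense model in dimension $r$.* Draw $u$ uniformly from the unit sphere. Take precision matrix $\Omega=I+(L-1)uu^T$ and means $\pm\Delta u/(2\sqrt L)$. The separation is $\Delta$.

Fix all labels and stack the training points and the test point as the rows of $X$. After averaging over $u$, the law of $X$ is invariant under right orthogonal transformations. It is therefore obtained from the law of $XX^T$ by a kernel that does not depend on the labels or on $L$.

Decomposing along $u$ gives $XX^T=Z+\zeta\zeta^T$. Here $Z$ is standard Wishart of order $m+1$ with $r-1\ge m+1$ degrees of freedom, so it has a density. The vector $\zeta$ is independent of $Z$ and tends to zero in probability as $L\to\infty$. Translation is continuous in $L^1$, so the law of $XX^T$ converges in total variation to that of $Z$, for either test label. The Bayes error thus tends to $1/2$.

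*Embedding in a sparse model.* Split $\{1,\dots,r\}$ into $b$ groups of size $s$, and call the union of two distinct groups a *cell*. For each cell $c$ and each $i\in c$, introduce two coordinates $x_{ic},x'_{ic}$. Since $d/7\le s\le m/4$ and $(b-1)s\le m+1$, the number of coordinates is

$$2r(b-1)\le2(m+1+s)(m+1)/s\le27m^2/d\le p.$$

Make any remaining coordinates independent standard normals.

For each $i$, arrange its coordinates in a path in which $x_{ic}$ and $x'_{ic}$ are consecutive. Let $y_i$ be the first coordinate of that path, and let $e$ collect the increments along all paths. The map $x\mapsto(y,e)$ is a linear bijection. Define

$$Q=|e|^2+\sum_c\Big(\sum_{i\in c}(x'_{ic}-x_{ic})\Big)^2.$$

This is a positive definite form in $e$. As a form in $x$, its graph consists of a clique on each cell's coordinates together with the path edges, so its degree is at most $4s\le d$. Its diagonal entries are at most $3$, and its nonzero off-diagonal entries have magnitude at least $1$.

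For each pair $i,j$, choose a cell $c(i,j)=c(j,i)$ containing both. Use the precision form

$$\sigma^{-2}Q+\sum_{i,j}\Omega_{ij}\,x_{i,c(i,j)}\,x_{j,c(i,j)},$$

and the means given by $y=\pm\Delta u/(2\sqrt L)$ and $e=0$. The separation is exactly $\Delta$.

In the coordinates $(y,e/\sigma)$, the precision matrix converges to $\operatorname{diag}(\Omega,Q)$ as $\sigma\to0$, uniformly in $u$. For small $\sigma$ it is therefore positive definite. In the original coordinates, it then has the graph of $Q$, and all edge strengths exceed $1/4$.

The experiment converges in total variation to the dense model together with independent noise of known law. Letting $\sigma\to0$ and then $L\to\infty$ gives $\mathcal R\ge1/2$. A constant classifier attains $1/2$. □

## IV. Proposed Algorithm

It remains to construct a pilot from $o(m)$ residuals. Suppose that $\Theta$ belongs to a known linear space $V$ of symmetric matrices, with $\dim V\le N$ and $p\le N\le p^2$. Set

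$$\lambda=\sqrt N,\qquad T=\lceil\log p\rceil,\qquad\varepsilon=\frac1{2T},\qquad n_0=\lceil\lambda\log^5p\rceil.$$

A *batch* is the sample covariance of $n_0$ residuals that have not been used before.

### A. Initial Estimate and Weighted Inner Products

From one batch $W$, compute the maximum likelihood estimate

$$\Theta_0=\mathop{\rm argmin}_{A\in V,\ A\succ0}\{\operatorname{tr}(AW)-\log\det A\}.$$

Only a crude bound on its error will be needed. Define the small ridge term

$$q(A,B)=p^{-9}\operatorname{tr}(\Theta_0^{-1}A\Theta_0^{-1}B).\tag{8}$$

For $P\succ0$ and $W\succeq0$, define an inner product on $V$ and a *leverage matrix* by

$$\langle A,B\rangle_{P,W}=\operatorname{tr}(P^{-1}AWB)+q(A,B),\qquad\mathcal L_W(P)=\sum_iA_iWA_i,$$

where $(A_i)$ is an orthonormal basis for this inner product. We omit the subscript $W$ when $W=\Sigma$.

The number $v^T\mathcal L_W(P)v$ is the trace of the nonnegative form $A\mapsto v^TAWAv$ relative to the inner product. It therefore does not depend on the basis, and it increases when the inner product decreases. Orthonormality also gives

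$$\operatorname{tr}(P^{-1}\mathcal L_W(P))\le N.\tag{9}$$

For the analysis, put $\mathcal F(P)=\Theta+\mathcal L(P)/\lambda$. If $P'\preceq cP$ with $c\ge1$, then $\|A\|_{P'}^2\ge\|A\|_P^2/c$. Consequently,

$$P'\preceq cP,\quad c\ge1\quad\Longrightarrow\quad\mathcal F(P')\preceq c\,\mathcal F(P).\tag{10}$$

### B. IDDA: Iteratively Debiased Discriminant Analysis

1) Recover the graph by (F1) with $\alpha=1/p$. Let $V$ be the symmetric matrices supported on its edges and the diagonal, and take $N=p(d+1)$.

2) Compute $\Theta_0$ and put $P_0=p^{14}\Theta_0$.

3) For $j=0,\dots,T-1$, take new batches $W_0,\dots,W_T$. Starting from $U_0=0$, define $U_1,\dots,U_T\in V$ by

$$\langle U_s-U_{s-1},A\rangle_{P_j,W_0}=\operatorname{tr}(P_j^{-1}A)-\langle U_{s-1},A\rangle_{P_j,W_s}\quad\text{for all }A\in V.\tag{11}$$

Put $L_j=\mathcal L_{W_0}(P_j)/\lambda$ and

$$P_{j+1}=U_T+L_j+\varepsilon P_j.\tag{12}$$

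In an orthonormal eigenbasis of $P_j^{-1/2}L_jP_j^{-1/2}$, record $P_j^{1/2}e$ for each eigenvector $e$ with eigenvalue greater than $\varepsilon$.

4) Let the columns of $H$ be a basis for the span of all recorded vectors. Apply (4) with the pilot $(P_T,H)$ and the remaining residuals.

If a step is undefined, return a constant classifier.

Equation (11) extends the debiasing step of [1], [15]. Indeed, take $V$ unrestricted, $q=0$, and $P_j=U_{s-1}=W_0^{-1}=\widehat\Theta$. Then (11) gives $U_s=2\widehat\Theta-\widehat\Theta W_s\widehat\Theta$. Update (12) approaches $\Theta$ from above. The term $L_j$ keeps $P_{j+1}$ large in the few directions where debiasing would be too noisy, and $H$ records these directions.

### C. Theoretical Properties of IDDA

*1) Accuracy of the Pilot:*

***Theorem 5:*** For every $V$ as above and every positive definite $\Theta\in V$, Steps 2 and 3 use $O(\sqrt N\log^7p)$ residuals. With probability tending to one, $(P_T,H)$ is a pilot of size at most $2T^2\sqrt N$ and accuracy $O(1/\log p)$.

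We first prove two lemmas. Put $\eta=\log^{-3/2}p$, and write $[A]_P=\|P^{-1/2}AP^{-1/2}\|$. If $\Theta\preceq2P$, then

$$[A]_P\le\sqrt2\,\|P^{-1/2}A\Sigma^{1/2}\|_F\le\sqrt2\,\|A\|_P\qquad(A\in V).\tag{13}$$

***Lemma 1:*** Fix any inner product $q$ on $V$ and any $P$ with $\mathcal F(P)\preceq2P$. Fix a linear map $\mathcal M:V\to V$ of norm at most one for $\|\cdot\|_P$. For a batch $W$, define $\xi\in V$ by

$$\langle\xi,A\rangle_P=\operatorname{tr}\big(P^{-1}A(\Sigma-W)\Theta\big).$$

With probability $1-O(p^{-2})$:

(a) $\big|\|A\|_{P,W}^2-\|A\|_P^2\big|\le C\eta\|A\|_P^2$ for all $A\in V$;

(b) $[\mathcal L_W(P)-\mathcal L(P)]_P\le C\eta\lambda$;

(c) $[\mathcal M\xi]_P\le C\eta$.

*Proof:* With $n=n_0$, $v\le C\lambda\log p$, and $b\le C\lambda$, the bound in (F4) is at most $C\eta$. We check these conditions three times.

Let $(A_i)$ be orthonormal for $\langle\cdot,\cdot\rangle_P$. For one residual $x$, let $J$ have columns $P^{-1/2}A_ix$. Then

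$$\mathbb EJ^TJ\preceq I,\qquad\mathbb EJJ^T=P^{-1/2}\mathcal L(P)P^{-1/2}\preceq2\lambda I.$$

By (F3), $\Pr(\|J\|^2>C\lambda s)\le e^{-s}$ for $s\ge\log p$. Splitting the expectation at $s=10\log p$ and using $\lambda\le p$ gives

$$\mathbb E(J^TJ)^2\preceq\mathbb E\big[\|J\|^2J^TJ\big]\preceq C\lambda\log p\;I.$$

Applying (F4) to $J^TJ-\mathbb EJ^TJ$ proves (a).

Next apply (F4) to $(JJ^T-\mathbb EJJ^T)/\lambda$, for which $b=C$ and $v\le C\log^2p\le C\lambda\log p$. This gives

$$\Big[\sum_iA_iWA_i-\mathcal L(P)\Big]_P\le C\eta\lambda.$$

By (a) and the trace description of leverage, $\mathcal L_W(P)$ lies between $(1\pm C\eta)\sum_iA_iWA_i$. Since $[\mathcal L(P)]_P\le2\lambda$, part (b) follows.

For (c), let $\xi'$ be the version of $\xi$ for one residual $x=\Sigma^{1/2}g$. Then

$$\langle\xi',A\rangle_P=\operatorname{tr}K-g^TKg,\qquad K=\Theta^{1/2}P^{-1}A\Sigma^{1/2},\qquad\|K\|_F^2\le2\|A\|_P^2.$$

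Thus $\xi'$ and $Y=\mathcal M\xi'$ are centered, with covariance operators at most four times the identity. Put $X=P^{-1/2}YP^{-1/2}$. Since $P^{-1}\preceq2\Sigma$,

$$\mathbb EX^2\preceq2P^{-1/2}\mathbb E[Y\Sigma Y]P^{-1/2}\preceq8P^{-1/2}\mathcal L(P)P^{-1/2}\preceq16\lambda I.$$

By (F5) and Minkowski's inequality, $(\mathbb E\|\xi'\|_P^r)^{1/r}\le2r\sqrt N$ for $r\ge2$. Markov's inequality and (13) give $b\le C\lambda$. Now apply (F4). □

***Lemma 2:*** With probability tending to one, $\Theta_0$ exists and $p^{-3}\Theta\preceq\Theta_0\preceq p^3\Theta$.

*Proof:* Replacing $V$ by $\Sigma^{1/2}V\Sigma^{1/2}$, we may take $\Theta=I$. In this proof only, use $q(A,B)=p^{-2}\operatorname{tr}(AB)$.

Every orthonormal basis element has Frobenius norm at most $p$. Hence $I\preceq\mathcal F(P)\preceq(1+p^3)I$ for all $P$. By (10), the iterates of $\mathcal F$ starting at $(1+p^3)I$ decrease. By continuity, they converge to a fixed point $P\succeq I$.

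By (9), $\operatorname{tr}(I-P^{-1})\le\lambda$. The spectral projector $Q$ of $P$ for eigenvalues greater than $2$ therefore has rank at most $2\lambda=o(n_0)$.

Write the batch as $W=GG^T$. With probability tending to one, Lemma 1(a) holds, $QWQ\succeq Q/4$, and $\|G\|_F^2=\operatorname{tr}W\le2p$. On this event, for every $A\in V$,

$$\tfrac14\|A(I-Q)\|_F^2\le\tfrac12\|A\|_P^2\le\|A\|_{P,W}^2\le\|AG\|_F^2+p^{-2}\|A\|_F^2,$$

$$\tfrac12\|AQ\|_F\le\|AQG\|_F\le\|AG\|_F+\sqrt{2p}\,\|A(I-Q)\|_F.$$

Combining these inequalities and absorbing the term $Cp^{-1}\|A\|_F^2$ gives $\|A\|_F^2\le Cp\|AG\|_F^2$. For $A\succeq0$, we also have $\|AG\|_F^2\le\|A\|\operatorname{tr}(AW)$. Therefore

$$\|A\|\le Cp\operatorname{tr}(AW)\qquad(A\in V,\ A\succeq0).$$

The objective defining $\Theta_0$ is thus coercive, so $\Theta_0$ exists. It satisfies $\operatorname{tr}(A(W-\Theta_0^{-1}))=0$ for all $A\in V$. Taking $A=\Theta_0$ gives $\operatorname{tr}(\Theta_0W)=p$, and hence $\|\Theta_0\|\le Cp^2$. Taking $A=I$ gives $\operatorname{tr}\Theta_0^{-1}\le2p$. □

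*Proof of Theorem 5:* There are $T^2+T+1$ batches, which gives the sample count. Condition on a value of $\Theta_0$ satisfying Lemma 2, and use the ridge (8). Then $q(\Theta,\Theta)\le p^{-2}$.

We prove by induction that, for $0\le j\le T$,

$$\mathcal F(P_j)\preceq(1+2j\varepsilon)P_j\preceq2P_j.\tag{14}$$

*Initial step.* Every orthonormal basis element satisfies $q(A_i,A_i)\le1$, so

$$A_i\Sigma A_i\preceq p^3A_i\Theta_0^{-1}A_i\preceq p^{12}\Theta_0.$$

Thus $\mathcal F(P_0)\preceq(p^3+p^{13})\Theta_0\preceq P_0$.

*The debiasing loop.* Suppose (14) holds for $P=P_j$, and condition on the earlier rounds. Define operators $\mathcal G_s$ on $V$ and an element $\zeta\in V$ by

$$\langle\mathcal G_sA,B\rangle_P=\langle A,B\rangle_{P,W_s},\qquad\langle\zeta,B\rangle_P=q(\Theta,B).$$

Then $\|\zeta\|_P\le1/p$. Let $\xi_s$ be the element of Lemma 1 for $W_s$. Put $Y_s=U_s-\Theta$ and $\mathcal D_s=\mathrm{Id}-\mathcal G_0^{-1}\mathcal G_s$. Equation (11) becomes

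$$Y_s=\mathcal D_sY_{s-1}+\mathcal G_0^{-1}(\xi_s-\zeta).$$

Consequently,

$$Y_T=\mathcal D_T\cdots\mathcal D_1Y_0+\sum_{s=1}^T\mathcal M_s(\xi_s-\zeta),\qquad\mathcal M_s=\mathcal D_T\cdots\mathcal D_{s+1}\mathcal G_0^{-1}.$$

By Lemma 1(a), the operator norms satisfy $\|\mathcal D_s\|\le C\eta$ and $\|\mathcal M_s\|\le2(C\eta)^{T-s}$. Also $\|Y_0\|_P^2\le2p+1$, and $(C\eta)^T\le p^{-20}$ for large $p$.

The map $\mathcal M_s$ does not involve $W_s$, so it is independent of $\xi_s$. Applying Lemma 1(c) conditionally gives $[\mathcal M_s\xi_s]_P\le C\eta\|\mathcal M_s\|$. We bound the other terms by (13) and sum the geometric series. Since $\eta=o(\varepsilon)$, this and Lemma 1(b) yield

$$[U_T-\Theta]_{P_j}\le\varepsilon/2,\qquad[L_j-\mathcal L(P_j)/\lambda]_{P_j}\le\varepsilon/2,\tag{15}$$

except with probability $O(Tp^{-2})$.

*Induction step.* By (12), (14), and (15),

$$\mathcal F(P_j)\preceq P_{j+1}\preceq\mathcal F(P_j)+2\varepsilon P_j\preceq cP_j,\qquad c=1+2(j+1)\varepsilon.$$

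In particular, $P_{j+1}\succeq\Theta\succ0$. By (10),

$$\mathcal F(P_{j+1})\preceq c\,\mathcal F(P_j)\preceq cP_{j+1}.$$

This proves (14). The total failure probability over all rounds is $O(T^2p^{-2})$.

*Size and accuracy.* By (9), $\operatorname{tr}(P_j^{-1}L_j)\le\lambda$. Each round therefore records at most $\lambda/\varepsilon$ vectors, and $k\le2T^2\lambda$.

If $H^Tv=0$, then $v^TL_jv\le\varepsilon v^TP_jv$ for every $j$. By (12) and (15),

$$v^TP_{j+1}v\le v^T\Theta v+3\varepsilon\,v^TP_jv.$$

Since $P_0\preceq p^{17}\Theta$, iteration gives

$$v^T\Theta v\le v^TP_Tv\le\Big(\frac1{1-3\varepsilon}+(3\varepsilon)^Tp^{17}\Big)v^T\Theta v.$$

The last factor is $1+O(1/\log p)$. □

*2) Misclassification Rate:*

*Proof of Theorem 1:* By (F1) and Assumption 3, Step 1 uses $o(m)$ residuals and recovers the graph with probability tending to one. By Theorem 5 and Assumption 2, the pilot uses $o(m)$ further residuals and has size $o(m)$ and accuracy $o(1)$.

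Theorem 2 and the monotonicity of $\Psi$ now give (2). Since $0\le R(\widehat f)\le1$, we obtain $\mathbb ER(\widehat f)\le\Phi(-\sqrt\Psi/2)+o(1)$ uniformly. Theorem 3 gives the matching lower bound, and Theorem 4 gives part (ii). □

*Remark 1:* If a graph containing the true graph is known, Step 1 is unnecessary. Under Assumption 1, bound (2) then needs neither edge strength nor a degree bound. It suffices that $N\log^{14}p=o(m^2)$, where $N$ is $p$ plus the number of edges. The remaining steps consist of one convex program and linear algebra.

Weak edges can also be allowed under the eigenvalue assumption of [1].

***Corollary 1:*** Let Assumptions 1–3 hold, fix $\mathcal K$, and let $(d'+1)^2\log p=o(m)$. A single classifier has expected error at most

- $\Phi(-\sqrt\Psi/2)+o(1)$ on $\mathcal P(d,\rho,\Delta)$; and
- $\Phi(-\sqrt{\Psi_0}/2)+o(1)$ on all models with separation at least $\Delta$, degree at most $d'$, and eigenvalues in $[1/\mathcal K,\mathcal K]$, whatever their edge strengths.

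*Proof:* On the second class, (F2) gives a pilot with $k=0$ from $o(m)$ residuals. In Theorem 2 we then have $t=0$, so $S^2/D^2\ge\Psi_0$.

Hold out $\lceil\sqrt m\rceil$ observations per class, and choose whichever of this rule and IDDA makes fewer errors on them. By Chebyshev's inequality, the selection adds $O(m^{-1/4})$ to the expected error. The smaller training set changes $\gamma$, $\Psi$, and $\Psi_0$ only by factors $1+o(1)$. □

## V. Comparison With $\mathcal{DBSDA}$

We compare the rules analytically and report no experiments. To isolate the effect of the debiasing step in [1, Eq. (18)], we supply it with the exact precision matrix and use the pooled sample covariance.

***Proposition 1:*** Let Assumption 1 hold and let $\delta^T\Theta\delta=\Delta^2=o(p)$. The rule centered at $\bar\mu$ with direction $\widehat\beta^D=(2\Theta-\Theta\bar\Sigma\Theta)\bar\delta$ has error

$$\Phi\Big(-\frac12\sqrt{\frac{\Psi_0}{1+\gamma}}\Big)+o_P(1).$$

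*Proof:* Take $\Sigma=I$ and put $e=\bar\delta/|\bar\delta|$, which is independent of $\bar\Sigma$. By rotation invariance, $(\bar\Sigma-I)e$ is a rotated column of a centered Wishart matrix. Its squared norm is $(1+o_P(1))\gamma$, and its components along $e$ and $\delta/\Delta$ are $O_P(m^{-1/2})$. Therefore

$$|\widehat\beta^D|^2=(1+o_P(1))(1+\gamma)|\bar\delta|^2,\qquad\delta^T\widehat\beta^D=\Delta^2+O_P(\Delta|\bar\delta|/\sqrt m).$$

The last remainder, divided by $|\widehat\beta^D|$, is $O_P(\Delta/\sqrt p)$. Use $|\bar\delta|^2=(1+o_P(1))(\Delta^2+4\gamma)$ and the formula for the class errors in the proof of Theorem 2. □

Taking $u=w\Delta^2/(\Delta^2+4\gamma)$ in (3) gives $\Psi\ge(2w-w^2)\Psi_0>\Psi_0/(1+\gamma)$. When $\sqrt\gamma\ll\Delta^2\ll\gamma$, we have $\Psi\to\infty$ and $\Psi_0/(1+\gamma)\to0$, which gives the fourth contribution. Table I evaluates the formulas.

**TABLE I.** Limiting Error at $p/m=100$

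| $\Delta^2$ | Known-covariance LDA | Minimax rate (IDDA) | $\mathcal{DBSDA}$ given $\Theta$ |
|---|---|---|---|
| 40 | 17.0% | 17.0% | 46.2% |
| 80 | 3.4% | 5.2% | 42.8% |
| 160 | 0.04% | 0.67% | 36.8% |

## VI. Related Work and Discussion

The optimality results of Shao *et al.* [3], Fan *et al.* [4], and Cai and Zhang [5] use sparsity of $\delta$ or $\Theta\delta$, together with regularity of the covariance. For dense signals, the closest results are the known-covariance formulas [6], [7] and the minimax bounds of Ndaoud [8] and Minsker *et al.* [9]. The unknown-covariance bounds in [9] concern Euclidean separation and leave the constants in the exponent unspecified. The first branch of (1) is the classical formula. The second branch, the attainment of both branches without eigenvalue bounds, and the classification threshold at $pd\approx m^2$ are, to our knowledge, new.

Several ingredients have earlier sources. Graph recovery is taken from Misra *et al.* [10]. Regression on covariates before discrimination goes back to Cochran and Bliss [19]. Iteration (11) solves a weighted form of the score matching equations studied by Forbes and Lauritzen [16]. Repeatedly tightening a matrix upper bound resembles the preconditioning of Kamath *et al.* [17], and downweighting a few directions of high leverage resembles [18]. Sums of squares of orthonormal matrices also appear in [23]. The Gaussian prior in Theorem 3 follows [8]. Lemma 2 is an auxiliary bound related to the existence theory for maximum likelihood [20], [21] and to Barvinok's square-root rank bound [22].

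The result has limitations. It concerns balanced Gaussian classes, and the lower bound in Theorem 1(i) has an additive $o(1)$ error. A logarithmic gap separates the two parts of Theorem 1, and part (ii) does not cover $d=2,3$. The batch sizes were chosen for the proof and are too conservative for practice. Graph recovery by DICE takes time $p^{O(d)}$. Finally, we do not settle the case in which the graph is unknown and both the edge strengths and the eigenvalues are unrestricted.

## VII. Conclusion

For identifiable sparse graphs, eigenvalue bounds can be removed from LDA as long as $pd$ is smaller than $m^2$ by a polylogarithmic factor. In that range, the minimax misclassification rate is $\Phi(-\sqrt\Psi/2)+o(1)$, and iterated debiasing attains it. An unknown, arbitrarily conditioned precision matrix costs nothing asymptotically when $\Delta^2\le4\sqrt{p/m}$, and (1) gives its cost above that point. For $4\le d\le m$ and $pd\ge27m^2$, no separation is large enough to beat guessing in the worst case.
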